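# Neural Collapse on Imbalanced Datasets with Unknown Class Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class-wise averaging restores standard neural collapse (NC) on an imbalanced dataset by writing all $K-1$ independent class frequencies into the loss. We determine how much of this information can instead be left for the classifier biases to learn, when features and classifier vectors have unit norm. We first characterize the logit-adjusted cross-entropy and binary cross-entropy losses that induce NC, a question left open by Li et al. (2026). For a given split into head and tail classes, one temperature matrix turns out to work for every imbalance factor and every scale factor. We then prove a limit for all twice continuously differentiable losses, convex or not. The class frequencies at which such a loss induces NC with quadratic growth form a set of dimension at most
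$$r^\star(K)=\min\Big\{K-1,\ \Big\lfloor \tfrac{1+\sqrt{8K+1}}{2}\Big\rfloor\Big\}\approx\sqrt{2K}.$$
Explicit convex losses attain this bound for every $K\ge3$. Finally, if quadratic growth is not required, a tame loss without critical points can induce NC for all class frequencies if and only if $K\le5$.

## 1 Introduction

Neural collapse (NC) is the configuration in which every sample feature coincides with the classifier vector of its class, and these vectors form a simplex equiangular tight frame (ETF) (Papyan et al., 2020). With free features and balanced classes, it minimizes the cross-entropy (CE) loss (Lu and Steinerberger, 2022) and the binary cross-entropy (BCE) loss (Li et al., 2025). With imbalanced classes the optimal angles depend on the class sizes (Thrampoulidis et al., 2022), and small classes can merge (Fang et al., 2021; Hong and Ling, 2024).

One group of remedies changes the model. The classifier can be frozen at an ETF (Yang et al., 2022) or constrained to have zero centroid (Zhou et al., 2022). In contrastive learning, a final ReLU makes the class centers orthogonal (Kini et al., 2024).

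A second group changes the loss. For two class sizes, in the bias-free max-margin limit, Behnia et al. (2023) obtain the ETF angles by tuning label-dependent temperatures to the square root of the imbalance factor. Wang et al. (2026) update class weights from the class-wise losses during training, and Jeong et al. (2026) remove the class sizes from a contrastive loss by re-balancing. Closest to our work, Li et al. (2026) prove that class-wise averaged CE and BCE induce exact NC for arbitrary class sizes, in a model with unit-norm vectors and learnable biases. They call inverse-frequency weighting NC-optimal, and they note that no corresponding proof is available for logit adjustment (LA).

Each loss in the second group is adapted to the dataset. Yet the model of Li et al. (2026) has $K$ free biases, which is enough to store every class frequency. One may therefore hope that a single fixed loss, averaged globally, makes the biases do the re-balancing. We show that this is partly possible and find the exact extent. An LA loss can absorb one unknown frequency parameter. The best possible loss absorbs $r^\star(K)\approx\sqrt{2K}$ of them if, like class-wise averaged CE and BCE, it must grow quadratically away from NC. To our knowledge, no earlier result limits what an arbitrary loss can achieve in this problem.

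Two ingredients are classical. The dimension count behind $\sqrt{2K}$ is the one used for extreme correlation matrices and low-rank semidefinite programs (Grone et al., 1990; Li and Tam, 1994; Barvinok, 1995; Pataki, 1998). Our constructions start from the multi-class exponential loss (Zhu et al., 2009). That an intercept equalizes the class contributions to an exponential loss is familiar from boosting (Rudin and Schapire, 2009).

## 2 Preliminaries

Throughout, there are $K\ge3$ classes and the feature dimension satisfies $d\ge K$. Our constructions also work for $d=K-1$. Class $k$ has $n_k$ samples, and $N=\sum_kn_k$.

### 2.1 Classification

We use the model of Li et al. (2026). The features and the rows $w_1,\dots,w_K$ of $W$ are free unit vectors in $\mathbb R^d$, the bias $b\in\mathbb R^K$ is free, and $\gamma>0$ is a scale factor. A feature $x$ has decision vector $z=\gamma Wx-b$.

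A *loss* is any tuple $\ell=(\ell_1,\dots,\ell_K)$ of $C^2$ functions on $\mathbb R^K$. A sample of class $k$ costs $\ell_k(z)$. For a positive probability vector $\pi$, the risk is
$$f_\pi(W,b,X)=\sum_{k=1}^K\pi_k\,\ell_k(z_k),\qquad z_k=\gamma Wx_k-b. \tag{1}$$
Global averaging corresponds to $\pi_k=n_k/N$. Any class weights are part of $\ell$.

Eq. (1) has one feature per class, which loses no generality. With several features per class, the risk is the expectation of (1) when one feature is drawn uniformly from each class. The two minima therefore agree, and the properties defined next do not depend on the number of features.

### 2.2 Standard and stable NC

Let $G^\star=(KI-\mathbf 1\mathbf 1^\top)/(K-1)$ be the Gram matrix of the ETF, with columns $\zeta_k$. With $\bar w=\frac1K\sum_kw_k$, set
$$\Delta(W,X)=\sum_k\|x_k-w_k\|^2+\|\bar w\|^2+\|WW^\top-G^\star\|_F^2 .$$
Standard NC means $\Delta=0$.

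A loss *induces NC at $\pi$* if $f_\pi$ attains its minimum and every minimizer has $\Delta=0$. It induces *stable NC* if, in addition, $f_\pi-\min f_\pi\ge c\,\Delta$ everywhere for some $c>0$. We write $\mathcal N_\gamma(\ell)\supseteq\mathcal S_\gamma(\ell)$ for the corresponding sets of $\pi$, and $\dim$ for Hausdorff dimension.

Some statements concern *tame* losses, meaning losses definable in an o-minimal expansion of the real field. Every finite formula built from arithmetic, $\exp$, $\log$, real powers and case distinctions is tame (Wilkie, 1996).

### 2.3 Logit adjustment

For positive temperatures $\delta_{kj}$, the LA losses of Li et al. (2026) are
$$\ell^{\rm ce}_k(z)=\log\sum_je^{z_j/\delta_{kj}}-\frac{z_k}{\delta_{kk}},\qquad 
\ell^{\rm bce}_k(z)=\log(1+e^{-z_k/\delta_{kk}})+\sum_{j\ne k}\log(1+e^{z_j/\delta_{kj}}).$$
Let $p_{kj}(b)$ be obtained from the numbers $(\gamma G^\star_{kj}-b_j)/\delta_{kj}$ by Softmax over $j$ for CE, and by Sigmoid for BCE. Put $\gamma'=\gamma K/(K-1)$.

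## 3 Main Results

### 3.1 Neural Collapse under Logit Adjustment

**Theorem 1.** *The loss $\ell^{\rm bce}$ induces NC at $\pi$ if and only if there are $b\in\mathbb R^K$ and $\alpha>0$ with*
$$\frac{\pi_k\,p_{kj}(b)}{\delta_{kj}}=\alpha\quad(j\neq k),\qquad \frac{\pi_k\,(1-p_{kk}(b))}{\delta_{kk}}=(K-1)\alpha\quad(k\in[K]). \tag{2}$$
*The loss $\ell^{\rm ce}$ induces NC at $\pi$ if and only if (2) is solvable and the matrix $T=(\delta_{kj}/\delta_{kk})$ is either non-symmetric or equal to $\mathbf 1\mathbf 1^\top$. In both cases the NC is stable. In particular:*

- *(a) CE with $\delta_{kj}=\delta_k$ induces NC exactly when $\pi_k\propto\delta_k(K-1+e^{\gamma'/\delta_k})$. Such temperatures exist for every $\pi$.*
- *(b) CE with $\delta_{kj}=\delta_j$ never induces NC at a non-uniform $\pi$.*
- *(c) For every $\pi$, some temperatures make BCE induce NC.*

*Proof.* See Section S.2. ∎

Taking $\delta_{kj}=1$ and uniform $\pi$ shows that the NC obtained by class-wise averaging is stable. Parts (a) and (c) show that tuned LA achieves the same geometry. With two class sizes, no tuning is needed.

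**Theorem 2.** *Let $J$ be a nonempty proper subset of $[K]$. Put $v_j=2$ for $j\in J$ and $v_j=1$ otherwise, and let*
$$\delta_{kj}=v_j\quad(j\ne k),\qquad \delta_{kk}=\frac1{K-1}\sum_{j\ne k}v_j. \tag{3}$$
*For every $\gamma>0$, the loss $\ell^{\rm ce}$ induces stable NC at every $\pi$ that is constant on $J$ and on its complement.*

*For arbitrary temperatures, $\dim\mathcal N_\gamma(\ell^{\rm ce})\le1$, and $\mathcal N_\gamma(\ell^{\rm bce})$ has at most one point.*

*Proof.* See Section S.2. ∎

The temperatures (3) involve neither the imbalance factor nor $\gamma$, nor even which group is the head. The learned biases compensate for the imbalance and are in general unequal. Discarding them after training gives the same decision rule as class-wise averaging.

### 3.2 The Limit for Arbitrary Losses

In the next theorem the loss may be non-convex, may treat the labels asymmetrically, and may be designed for a particular $\gamma$ and a particular family of datasets.

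**Theorem 3.** *Every loss satisfies $\dim\mathcal S_\gamma(\ell)\le r^\star(K)$.*

*Proof.* See Section S.3. ∎

The reason is that a loss sees $b$ only through $\gamma Wx-b$. Apart from one direction, a change of $b$ that preserves the equilibrium of the ETF is a direction in which $\ell_k$ has no curvature. If there are too many such changes, they can be assembled into a deformation of the ETF that costs nothing to second order.

For the converse, write $\circ$ for the coordinatewise product. Call a subspace $V\subseteq\mathbb R^K$ *free* if no nonzero symmetric matrix with zero diagonal has all its columns in $V$. Equivalently, the products $t_i\circ t_j$, $i\le j$, of a basis of $V$ are linearly independent. For $\theta\in\mathbb R^K$ and a subspace $E\ni\mathbf 1$ of dimension $r+1\ge2$, consider the $r$-parameter log-linear family
$$\Pi(\theta,E)=\{\pi:\log\pi\in\theta+E\}.$$

**Theorem 4.**

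- *(a) If $E$ contains a free subspace of dimension $r-1$, then for each $\gamma$ there is a loss with $\Pi(\theta,E)\subseteq\mathcal S_\gamma(\ell)$. The hypothesis holds for almost every $E$ when $r\le r^\star(K)$, and for every $E$ when $r\le3$.*
- *(b) If $E\neq\mathbb R^K$ contains a free subspace of dimension $r$, then one loss works for all $\gamma>0$. The hypothesis holds for almost every $E$ when $r\le r^\star(K)-1$, and for every $E\neq\mathbb R^K$ when $r\le2$.*

*In both cases $\ell_k$ is positive, convex, analytic and tame. It is strictly decreasing in $z_k$ and strictly increasing in every other logit.*

*Proof.* See Section S.4. ∎

Hence $\max_\ell\dim\mathcal S_\gamma(\ell)=r^\star(K)$. In particular, one loss can induce stable NC at all class frequencies if and only if $K\le4$. Class-wise averaging tunes $K-1$ independent weights, and the next result says exactly how many can be saved.

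**Corollary 5.** *Fix $\gamma$. Consider jointly tame families of losses with $t$ real hyperparameters, such that at every $\pi$ some member induces stable NC. The smallest possible $t$ is $K-1-r^\star(K)$. Moreover, under global averaging a single tame loss induces stable NC for only $O(N^{r^\star(K)})$ of the $\Theta(N^{K-1})$ class-size vectors with total $N$.*

*Proof.* See Section S.4. ∎

### 3.3 Extension to the Open-set Scenario

Li et al. (2026) also assign classifier vectors and biases to empty classes, and obtain a limiting geometry in which these vectors are orthogonal to the known classes. The extra biases might seem to offer room for more frequencies. In that geometry they offer none.

**Theorem 6.** *Add $m$ empty classes, so that $W$ has $K+m$ rows and $\ell_1,\dots,\ell_K$ are tame $C^2$ functions on $\mathbb R^{K+m}$. Let $d\ge K+m$, and compute $\Delta$ on the $K$ known classes. Consider the $\pi$ at which NC is stable and some minimizer has all empty-class vectors orthogonal to $w_1,\dots,w_K$. These form a set of dimension at most $r^\star(K)$.*

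*Proof.* See Section S.5. ∎

### 3.4 Neural Collapse without Stability

If degenerate minima are allowed, the regression loss $\|z-\gamma\zeta_k\|^2$ induces NC at every $\pi$, because it is minimized exactly at the ETF logits. We therefore consider losses *without critical points*, meaning that no $\nabla\ell_k$ vanishes anywhere. CE, BCE and their LA versions have this property.

**Theorem 7.** *Fix $\gamma$ and consider tame losses without critical points.*

- *(a) For $K\le5$, some such loss induces NC at every $\pi$.*
- *(b) For $K\ge6$, the maximum of $\dim\mathcal N_\gamma(\ell)$ is $K-2$. It is attained by a loss that uses only the variance of $\log\pi_1,\dots,\log\pi_K$.*

*Proof.* See Section S.6, which also shows that tameness cannot be omitted. ∎

## 4 Examples

The following values are computed from the formulas. No networks were trained.

For $K=4$ and $J=\{1,2\}$, the temperatures (3) are
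$$\delta=\begin{pmatrix}4/3&2&1&1\\2&4/3&1&1\\2&2&5/3&1\\2&2&1&5/3\end{pmatrix}.$$
Take $\gamma=8$, and let the first two classes be IF times larger than the last two. The proof of Theorem 2 gives the optimal biases $b_j=-8/3-v_j(s+\log v_j)$, where
$$4+2^{3/2}e^{8+s/2}=\mathrm{IF}\cdot\big(5+e^{(32-2s)/5}\big).$$
Thus $s\approx-0.37$ for $\mathrm{IF}=10$ and $s\approx2.21$ for $\mathrm{IF}=100$. The features form the same ETF in both cases.

For $K\geq4$, Theorem 4(b) gives one convex loss for all profiles $\pi_k\propto k^{-\alpha}e^{-\beta k}$ and all scale factors. These include Zipf laws and, before rounding, the CIFAR-LT profile at every imbalance factor. It also covers any fixed division into three tiers of unknown class sizes. Theorem 4(a) covers four tiers.

The table lists the largest number of frequency parameters that one loss can absorb.

| $K$ | 3 | 4 | 5 | 10 | 100 | 1000 |
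|---|---|---|---|---|---|---|
| BCE with LA | 0 | 0 | 0 | 0 | 0 | 0 |
| CE with LA | 1 | 1 | 1 | 1 | 1 | 1 |
| Any loss, stable NC | 2 | 3 | 3 | 5 | 14 | 45 |
| Tame loss without critical points | 2 | 3 | 4 | 8 | 98 | 998 |

## 5 Conclusion

Inverse-frequency weighting is not the only route to exact NC. Logit adjustment achieves it too, and the biases can learn part of the imbalance. For stable NC that part has dimension exactly $r^\star(K)$, so class-wise averaging uses only about $\sqrt{2K}$ more hyperparameters than necessary.

These results concern exact global minimizers of smooth per-sample losses. They do not address approximate NC, test accuracy, or methods that constrain the classifier directly.

## Appendix: Proofs

### S.1 Basics

Let $P=I-\mathbf 1\mathbf 1^\top/K$ and $a_k=\frac1K\mathbf 1-e_k$. The $a_k$ have equal norms, and their only linear relation is $\sum_ka_k=0$. Also $\langle a_k,u\rangle=-(Pu)_k$ and $\langle a_k,\zeta_k\rangle=-1$.

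Let $\mathcal H$ be the space of symmetric $K\times K$ matrices with zero diagonal and $H\mathbf 1=0$. The columns $h_k$ of $H\in\mathcal H$ satisfy
$$\sum_kh_k=0,\qquad\langle a_k,h_k\rangle=0 .$$
If $G^\star+H\succeq0$, which holds for all small $H\in\mathcal H$, then $G^\star+H$ is the Gram matrix of unit vectors $w_k$ with zero sum. Taking $x_k=w_k$ and a bias $b$ gives *the configuration $(H,b)$*. It has $z_k=\gamma(\zeta_k+h_k)-b$ and $\Delta=\|H\|_F^2$.

For an arbitrary configuration, with $\bar x=\frac1K\sum_kx_k$, we have $\sum_k\langle a_k,z_k\rangle=\gamma\big(K\langle\bar w,\bar x\rangle-\sum_k\langle w_k,x_k\rangle\big)$. Expanding squares turns this into
$$\sum_k\langle a_k,z_k\rangle=\gamma(R-K),\qquad R=\frac12\sum_k\|(w_k-\bar w)-(x_k-\bar x)\|^2+\frac K2\big(\|\bar w\|^2+\|\bar x\|^2\big). \tag{S.1}$$
Here $R\ge\frac14\sum_k\|w_k-x_k\|^2$, and $R=0$ exactly for the configurations $(H,b)$.

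We use the following o-minimal facts (van den Dries, 1998).

- Sets described by first-order formulas in definable functions are definable. For tame $\ell$, this includes $\mathcal N_\gamma(\ell)$ and $\mathcal S_\gamma(\ell)$.
- A definable family of nonempty sets has a definable selection.
- The domain of a definable map splits into finitely many $C^2$ cells on which the map is $C^2$. An $r$-dimensional cell projects injectively onto some $r$ coordinates.
- A definable union of sets of dimension at most $r$, indexed by $t$ real parameters, has dimension at most $r+t$.

**Lemma S.1.** *If the configuration $(0,b)$ minimizes $f_\pi$, then for some $A\in\mathbb R$,*
$$\pi_k\nabla\ell_k(\gamma\zeta_k-b)=A\,a_k\qquad\text{for all }k. \tag{S.2}$$

*Proof.* Put $M_{kj}=\pi_k\partial_j\ell_k(\gamma\zeta_k-b)$. Stationarity in $x_k$ gives $\sum_jM_{kj}w_j\in\mathbb Rw_k$. The only linear relation among the $w_j$ is $\sum_jw_j=0$, so the off-diagonal entries of row $k$ are equal. Stationarity in $w_j$ gives the same for column $j$. As $K\ge3$, all off-diagonal entries share one value $A/K$. Stationarity in $b$ makes the column sums zero, which determines the diagonal. ∎

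Given $b$, write $Q_k=\nabla^2\ell_k(\gamma\zeta_k-b)$.

**Lemma S.2.** *Suppose each $\ell_k$ is convex and (S.2) holds at $b=b^\star$ with $A>0$. Suppose $\ell_k$ is invariant under translation by $Z_k=\ker Q_k$, and that*
$$H\in\mathcal H,\quad s\in\mathbb R,\quad h_k-s\mathbf 1\in Z_k\ \text{ for all }k\quad\Longrightarrow\quad H=0. \tag{S.3}$$
*Then $(0,b^\star)$ is a minimizer and $\pi\in\mathcal S_\gamma(\ell)$.*

*Proof.* Let $z_k^\star=\gamma\zeta_k-b^\star$, and let
$$D_k(z)=\ell_k(z)-\ell_k(z_k^\star)-\langle\nabla\ell_k(z_k^\star),z-z_k^\star\rangle .$$
This function is convex, nonnegative and $Z_k$-invariant. Its Hessian at $z_k^\star$ is positive definite on $Z_k^\perp$. Hence $D_k(z)\ge c\min\{1,\operatorname{dist}(z-z_k^\star,Z_k)^2\}$ for some $c>0$.

By (S.1) and (S.2), the risk of any configuration exceeds that of $(0,b^\star)$ by
$$\eta=\sum_k\pi_kD_k(z_k)+A\gamma R\ge0 .$$
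Since $\Delta$ is bounded, it suffices to prove $\Delta=O(\eta)$ for small $\eta$.

For small $\eta$, the quantities $\|x_k-w_k\|$, $\|\bar w\|$ and $\operatorname{dist}(z_k-z_k^\star,Z_k)$ are $O(\sqrt\eta)$. The matrix $WW^\top-G^\star$ is symmetric, with zero diagonal and row sums $O(\sqrt\eta)$. So it equals $H+O(\sqrt\eta)$ for some $H\in\mathcal H$. With $\beta=(b-b^\star)/\gamma$, we obtain $\operatorname{dist}(h_k-\beta,Z_k)=O(\sqrt\eta)$.

Consider the linear map $(H,\beta)\mapsto(h_k-\beta\bmod Z_k)_k$. Invariance and (S.2) give $Z_k\perp a_k$. An element of the kernel thus has $\beta\perp a_k$ for all $k$, so $\beta\in\mathbb R\mathbf 1$, and then $H=0$ by (S.3). Consequently $\|H\|_F$ is at most a constant times the norm of the image. This gives $\|H\|_F=O(\sqrt\eta)$ and $\Delta=O(\eta)$. ∎

Define
$$U(b)=\{u:Q_ku\in\mathbb Ra_k\text{ for all }k\},\qquad g(b)_k=\frac{\|\nabla\ell_k(\gamma\zeta_k-b)\|^{-1}}{\sum_j\|\nabla\ell_j(\gamma\zeta_j-b)\|^{-1}} .$$
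The map $g$ is $C^1$ wherever these gradients are nonzero. If (S.2) holds with $A\neq0$, then $\pi=g(b)$.

Let $\Gamma(b)$ list, for all $k$, the component of $\nabla\ell_k(\gamma\zeta_k-b)$ orthogonal to $a_k$. Then $\Gamma$ is $C^1$, it vanishes at solutions of (S.2), and $\ker d\Gamma_b=U(b)$.

**Lemma S.3.** *Let $(0,b)$ minimize $f_\pi$, with $A\ne0$. If $u\in U(b)$ is orthogonal to every $a_k$, then $dg_b(u)=0$.*

*Proof.* Write $Q_ku=\mu_ka_k$. The Hessian $Q=\sum_k\pi_kQ_k$ of the risk in $b$ is positive semidefinite, and $u^\top Qu=0$. Hence $0=Qu=\sum_k\pi_k\mu_ka_k$, so $\pi_k\mu_k$ does not depend on $k$. Along $u$, every gradient norm in the definition of $g$ therefore has the same logarithmic derivative $-\pi_k\mu_k/A$. ∎

### S.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Both losses are convex. For both, $\partial_j\ell_k(\gamma\zeta_k-b)=(p_{kj}-1_{j=k})/\delta_{kj}$, which is positive for $j\ne k$. Thus (2) is (S.2) with $A=K\alpha$, and it is necessary by Lemma S.1.

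Assume (2). For BCE we have $Z_k=\{0\}$, so (S.3) holds and Lemma S.2 applies.

For CE, $Z_k$ is spanned by the $k$-th row of $\delta$, and $\ell_k$ is invariant along it. If $h_k-s\mathbf 1\in Z_k$, comparing $k$-th coordinates gives
$$H_{kj}=s(1-T_{kj}).$$
If $T$ is non-symmetric or equals $\mathbf 1\mathbf 1^\top$, this forces $H=0$, and Lemma S.2 applies.

Otherwise put $H=\mathbf 1\mathbf 1^\top-T\ne0$. Since $Z_k\perp a_k$, each row of $T$ has mean $1$, so $H\in\mathcal H$. For any $b$, the configurations $(0,b)$ and $(\tau H,b+\gamma\tau\mathbf 1)$ have decision vectors that differ by elements of $Z_k$. They have equal risk, so NC is not induced.

(a) Eq. (2) forces the $b_j$ with $j\neq k$ to be equal, for each $k$. Hence all biases are equal. Then $p_{kj}=1/(K-1+e^{\gamma'/\delta_k})$ for $j\neq k$ and $1-p_{kk}=(K-1)p_{kj}$, which gives the stated condition. The function $\delta\mapsto\delta(K-1+e^{\gamma'/\delta})$ is continuous and unbounded, so it takes all the values $C\pi_k$ when $C$ is large.

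(b) The relations $Z_k\perp a_k$ say that every $\delta_k$ equals the mean of the $\delta_j$. By (a), $\pi$ is then uniform.

(c) Take $b_j=-\gamma/(K-1)$, $\alpha=1/C$, and $\delta_{kj}=C\pi_k/2$ for $j\ne k$. The remaining equations read $(K-1)\delta_{kk}(1+e^{\gamma'/\delta_{kk}})=C\pi_k$. They are solvable for large $C$. ∎

**Proof of Theorem 2.** For $s\in\mathbb R$, put $b_j=-\frac\gamma{K-1}-v_j(s+\log v_j)$. For $j\neq k$, the $j$-th exponential in row $k$ is then $e^sv_j$. The exponentials of that row sum to $e^sY_k(s)$, where
$$Y_k(s)=(K-1)\delta_{kk}+\exp\Big(\frac{v_k\log v_k+\gamma'}{\delta_{kk}}+s\Big(\frac{v_k}{\delta_{kk}}-1\Big)\Big).$$
Hence $p_{kj}/\delta_{kj}=1/Y_k$ and $(1-p_{kk})/\delta_{kk}=(K-1)/Y_k$. So (2) holds when $\pi_k\propto Y_k(s)$.

The function $Y_k$ depends only on whether $k\in J$. We have $v_k>\delta_{kk}$ on $J$ and $v_k<\delta_{kk}$ off $J$. The ratio of the two values of $Y_k(s)$ therefore increases continuously from $0$ to $\infty$, and every ratio of class sizes occurs.

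For $j\in J$ and $k\notin J$, the equality $T_{kj}=T_{jk}$ would require $\sum_iv_i=3$, whereas $\sum_iv_i\ge4$. So $T$ is non-symmetric and Theorem 1 applies.

Now let the temperatures be arbitrary. Let $u$ be the difference of two biases that solve (2), possibly for different $\pi$.

For CE and distinct $j,l,k$, the equation $p_{kj}/\delta_{kj}=p_{kl}/\delta_{kl}$ gives $u_j/\delta_{kj}=u_l/\delta_{kl}$. Thus $u_1$ determines $u$, and all solutions $b$ lie on a line. Their image under $g$ has dimension at most one.

For BCE, consider $(K-1)p_{kj}/\delta_{kj}=(1-p_{kk})/\delta_{kk}$. The left side is a strictly decreasing function of $b_j$, and the right side is a strictly increasing function of $b_k$. So $\operatorname{sign}u_j=-\operatorname{sign}u_k$ for all $j\ne k$. As $K\ge3$, this forces $u=0$. ∎

### S.3 Proof of Theorem 3

Let $B$ be the set of $b$ such that $(0,b)$ minimizes $f_\pi$ for some $\pi\in\mathcal S_\gamma(\ell)$. Fix such a pair $(b,\pi)$. It satisfies (S.2).

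*Step 1: $A\ne0$.* Since $d\ge K$, there is a unit vector $y$ orthogonal to all the $w_j$. Replace $x_1$ by $w_1\cos\tau+y\sin\tau$. Then $z_1$ changes by $O(\tau^2)$, while $\Delta\sim\tau^2$. If $A=0$, the risk changes by $O(\tau^4)$, contradicting stability. It follows that $\mathcal S_\gamma(\ell)=g(B)$.

*Step 2: $V=U(b)\cap\mathbf 1^\perp$ is free.* Let $H$ be symmetric, with zero diagonal and columns in $V$. Then $H\in\mathcal H$. The risk of the configuration $(\tau H,b)$ is
$$\phi(\tau)=\sum_k\pi_k\ell_k(\gamma\zeta_k-b+\gamma\tau h_k).$$
Because $\langle a_k,h_k\rangle=0$ and $Q_kh_k\in\mathbb Ra_k$,
$$\phi'(0)=\gamma A\sum_k\langle a_k,h_k\rangle=0,\qquad\phi''(0)=\gamma^2\sum_k\pi_kh_k^\top Q_kh_k=0 .$$
The excess risk is $o(\tau^2)$, while $\Delta=\tau^2\|H\|_F^2$. Stability forces $H=0$.

*Step 3: counting.* Let $q=\dim V$. The symmetric matrices with columns in $V$ form a space of dimension $q(q+1)/2$, and a zero diagonal imposes $K$ linear conditions. By Step 2, $q(q+1)/2\le K$. Therefore
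$$\dim U(b)\le q+1\le\Big\lfloor\frac{1+\sqrt{8K+1}}2\Big\rfloor .$$

Choose $K-\dim U(b)$ components of $\Gamma$ whose differentials at $b$ are independent. Near $b$, their common zero set is a $C^1$ manifold of dimension $\dim U(b)$, and it contains the nearby points of $B$. Countably many such neighborhoods cover $B$. Since $g$ is locally Lipschitz, $\dim g(B)$ obeys the displayed bound. The bound $K-1$ is trivial. ∎

### S.4 Proofs of Theorem 4 and Corollary 5

*Step 1: free subspaces.* Freeness is a Zariski-open condition. If $q(q+1)/2\le K$, take a $K\times q$ matrix whose rows include all $e_i$ and all $e_i+e_j$ with $i<j$. A quadratic form vanishing on these rows is zero, so the column space is free. Hence almost every $q$ vectors span a free subspace. Writing $E=\operatorname{span}(\mathbf 1,t_1,\dots,t_r)$ gives the two claims about almost every $E$.

Subspaces of dimension at most one are always free. If $\dim E\ge3$, three coordinate functionals are independent on $E$. A plane in $E$ on which they read $s,t,s+t$ is free. This gives the claims about small $r$.

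*Step 2: the loss.* Under either hypothesis, the free subspaces of the relevant dimension are open and dense in the Grassmannian of $E$. We can therefore choose a positive vector $\lambda$ with $\sum_k\lambda_k=1$ as follows.

- In case (a), $E\cap\lambda^\perp\cap\psi^\perp$ is free for some vector $\psi$.
- In case (b), $E\cap\lambda^\perp$ is free and $\mathbf 1\notin\lambda\circ E$. The last condition excludes only the $\lambda$ with $(1/\lambda_k)_k\in E$, a nowhere dense set.

Put $U_0=\lambda\circ(E\cap\lambda^\perp)\subseteq\mathbf 1^\perp$. Multiplication by $\lambda$ preserves freeness. So $U_0$ is free in case (b). In case (a), the functional $\varphi(\lambda\circ\xi)=\langle\psi,\xi\rangle$ on $U_0$ has a free kernel. Set $\varphi=0$ in case (b). Define the affine subspaces
$$L_k=\gamma(\zeta_k+K\lambda)+\{u+\varphi(u)\mathbf 1:u\in U_0\}\ \ \text{in (a)},\qquad L_k=\mathbb R(\zeta_k+K\lambda)+U_0\ \ \text{in (b)},$$
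and the loss
$$\ell_k(z)=\lambda_ke^{-\theta_k}\exp\frac{\langle a_k,z\rangle+\rho_k(z)}{\lambda_k},\qquad \rho_k(z)=\frac{\sqrt{1+\operatorname{dist}(z,L_k)^2}-1}{K}. \tag{S.4}$$
In case (b) this loss does not involve $\gamma$.

The function $\rho_k$ is convex and analytic, with $\|\nabla\rho_k\|<1/K$. This gives the stated regularity and monotonicity. Let $L_k^0$ be the direction space of $L_k$, and let $P_k$ be the orthogonal projection onto $(L_k^0)^\perp$. At points of $L_k$,
$$\nabla\ell_k=\frac{\ell_k}{\lambda_k}a_k,\qquad\nabla^2\ell_k=\ell_k\Big(\frac{a_ka_k^\top}{\lambda_k^2}+\frac{P_k}{K\lambda_k}\Big).$$
The kernel of this Hessian is $Z_k=L_k^0\cap a_k^\perp$, and $\ell_k$ is invariant along it.

*Step 3: condition (S.2).* Write $\log\pi=\theta+\xi+c\mathbf 1$ with $\xi\in E\cap\lambda^\perp$. Put $u=\lambda\circ\xi$ and
$$b=-\gamma K\lambda-u-\varphi(u)\mathbf 1 .$$
Then $z_k=\gamma\zeta_k-b$ lies in $L_k$, and $\langle a_k,z_k\rangle=-\lambda_k(\gamma K+\xi_k)$. Hence $\pi_k\nabla\ell_k(z_k)=e^{c-\gamma K}a_k$.

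*Step 4: condition (S.3).* Suppose $h_k-s\mathbf 1\in L_k^0$ for all $k$.

In case (a), this says $h_k\in U_0$ and $\varphi(h_k)=-s$. Summing over $k$ gives $s=0$. All columns of $H$ then lie in the free subspace $\ker\varphi$, so $H=0$.

In case (b), write $h_k-s\mathbf 1=t_k(\zeta_k+K\lambda)+u_k$ with $t_k\in\mathbb R$ and $u_k\in U_0$. Averaging the coordinates gives $t_k=-s$. Summing over $k$ then gives $Ks(K\lambda-\mathbf 1)\in U_0\subseteq\lambda\circ E$. Since $\lambda\in\lambda\circ E$ and $\mathbf 1\notin\lambda\circ E$, we get $s=0$. So $h_k\in U_0$, and $H=0$.

Lemma S.2 completes the proof of Theorem 4. ∎

**Proof of Corollary 5.** By Theorem 3, a tame family with $t$ hyperparameters covers a set of dimension at most $t+r^\star(K)$. This gives the lower bound on $t$.

Conversely, take $E$ as in Theorem 4(a) with $r=r^\star(K)$. Let $\theta$ in (S.4) range over a linear complement of $E$, which has dimension $K-1-r^\star(K)$. The resulting families $\Pi(\theta,E)$ cover all $\pi$.

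For a single tame loss, $\mathcal S_\gamma(\ell)$ is a finite union of cells, each projecting injectively onto at most $r^\star(K)$ coordinates. Each cell contains at most $N^{r^\star(K)}$ points $(n_k/N)_k$. ∎

### S.5 Proof of Theorem 6

Pad $a_k$ and $\zeta_k$ with $m$ zeros. At a minimizer of the stated kind, $z_k=\gamma\zeta_k-b$. Define $M_{kj}$ as in Lemma S.1.

For an empty class $j$, stationarity gives $\sum_kM_{kj}x_k\in\mathbb Rw_j$. By orthogonality this sum is zero, so $M_{kj}$ does not depend on $k$. Stationarity in $b_j$ then gives $M_{kj}=0$. The proof of Lemma S.1 now yields (S.2). Since $d\ge K+m$, Step 1 of Section S.3 yields $A\ne0$. Lemma S.3 holds with the same proof.

Take an $r$-dimensional cell of the set in question, with a $C^2$ selection $b(\pi)$ of such minimizing biases. Let $U'$ be the image of its differential at one point. From $\Gamma(b(\pi))=0$ and $g(b(\pi))=\pi$, we see that $U'\subseteq U(b)$, that $\dim U'=r$, and that $dg_b$ is injective on $U'$.

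By Lemma S.3, truncation to the first $K$ coordinates is injective on $U'$. The truncated vectors with zero sum form a subspace $V\subseteq\mathbb R^K$ of dimension at least $r-1$.

Suppose $r>r^\star(K)$. Then $r(r-1)/2>K$, so some nonzero $H\in\mathcal H$ has its columns in $V$. Lift them to vectors $(h_k,\beta_k)\in U'$. Injectivity gives $\sum_k\beta_k=0$.

Give the known classes the configuration $(\tau H,b)$. For small $\tau$, their only linear relation is $\sum_kx_k=0$. For each empty class $j$, the equations $\langle w_j,x_k\rangle=\tau(\beta_k)_j$, $k\in[K]$, thus have a solution of norm $O(\tau)$ in their span. Add an orthogonal component to make it a unit vector.

The decision vectors have now moved by $\gamma\tau(h_k,\beta_k)\in U(b)\cap a_k^\perp$. As in Step 2 of Section S.3, the excess risk is $o(\tau^2)$. This contradicts stability. ∎

### S.6 Proof of Theorem 7

**Constructions.** Theorem 4(a) covers $K\le4$. For the other cases, suppose that $\ell_k(z)\ge e^{\langle a_k,z\rangle}$, with equality exactly when $\gamma\zeta_k-z$ lies in a set $C$. By the AM-GM inequality and (S.1),
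$$f_\pi\ge K\Big(\prod_k\pi_k\Big)^{1/K}e^{-\gamma}.$$
Put $y=-P\log\pi$. Equality holds exactly for the configurations $(H,b)$ with
$$Pb=y,\qquad b-\gamma h_k\in C\quad\text{for all }k. \tag{S.5}$$
If $y\in P(C)$, equality is attained with $H=0$. NC is then induced as soon as (S.5) forces $H=0$.

*Five classes.* Let $F(c)=c_2-e^{(Pc)_1}$, $C=\{F=0\}$, and
$$\ell_k(z)=e^{\langle a_k,z\rangle}+F(\gamma\zeta_k-z)^2 .$$
Then $P(C)=\mathbf 1^\perp$. The derivative of $\ell_k$ along $\mathbf 1$ is $-2F$, and where $F=0$ the gradient is a positive multiple of $a_k$. So there are no critical points. Condition (S.5) reads
$$b_2-\gamma H_{2k}=e^{y_1-\gamma H_{1k}}\qquad(k=1,\dots,5).$$
The equations for $k=1,2$ give $e^{y_1}+\gamma H_{12}=e^{y_1-\gamma H_{12}}$. Hence $H_{12}=0$ and $b_2=e^{y_1}$.

Averaging all five equations gives $\frac15\sum_ke^{-\gamma H_{1k}}=1$. Since $\sum_kH_{1k}=0$, strict convexity makes the first row of $H$ zero. The equations then make the second row zero. What remains is a symmetric $3\times3$ block with zero diagonal and zero row sums, and such a block is zero.

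*Dimension $K-2$.* For $\sigma>0$, let $\rho(c)=\log\big(1+(\|Pc\|^2-\sigma^2)^2\big)$ and
$$\ell_k(z)=\exp\big(\langle a_k,z\rangle+\varepsilon\rho(\gamma\zeta_k-z)\big). \tag{S.6}$$
The gradient of $\rho$ is bounded, so for small $\varepsilon>0$ there are no critical points. If $\|y\|=\sigma$, then (S.5) gives $\|y-\gamma h_k\|^2=\|y\|^2$ for all $k$. Summing over $k$ gives $H=0$. So NC is induced on the $(K-2)$-dimensional set $\{\|P\log\pi\|=\sigma\}$.

**Upper bound for $K\ge6$.** Suppose $\dim\mathcal N_\gamma(\ell)=K-1$. On some open set of $\pi$ there is then a $C^2$ selection $b(\pi)$ of minimizing biases. Here $A\neq0$, as there are no critical points, so $g(b(\pi))=\pi$. After shrinking the open set, the image of the selection is a $C^2$ hypersurface $\Sigma\subset\mathbb R^K$ on which $\Gamma=0$.

Each tangent space of $\Sigma$ lies in $U(b)$, and $dg_b$ is injective on it. By Lemma S.3 it does not contain $\mathbf 1$. So every normal vector $\nu$ satisfies $\langle\nu,\mathbf 1\rangle\ne0$.

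We claim that there are $b\in\Sigma$ and a $C^1$ path $(H(\tau),s(\tau))$ in $\mathcal H\times\mathbb R$, starting at $0$ with $H'(0)\neq0$, such that
$$c_k(\tau):=b+s(\tau)\mathbf 1-\gamma h_k(\tau)\in\Sigma\qquad\text{for all }k .$$

*Case 1: at some $b\in\Sigma$, no $K-2$ coordinates of $\nu$ are equal.* Let $F$ be a local defining function of $\Sigma$ with $\nabla F(b)=\nu$. The map
$$(H,s)\mapsto\big(F(b+s\mathbf 1-\gamma h_k)\big)_{k}$$
has differential $(H,s)\mapsto s\langle\nu,\mathbf 1\rangle\mathbf 1-\gamma H\nu$ at $0$. This is onto $\mathbb R^K$ by Lemma S.4 below. Near $0$, the zero set is thus a manifold of dimension at least $K(K-3)/2+1-K\ge2$. It contains the required path.

*Case 2: at every point, some $K-2$ coordinates of $\nu$ are equal.* Finitely many closed sets then cover $\Sigma$, one for each choice of indices. So on a nonempty open part of $\Sigma$, the normal is constant on a fixed index set $I$ of size $K-2\ge4$.

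Choose a nonzero $H\in\mathcal H$ supported on $I\times I$, as in (S.7) below. Each constant vector field $h_k$ is tangent to this open part. Its integral curves are straight lines, so $b-\gamma\tau h_k\in\Sigma$ for $b$ in this part and small $\tau$. This proves the claim.

Along the path, $\nabla\ell_k(\gamma\zeta_k-c_k)$ is a multiple of $a_k$, and $\langle a_k,c_k'\rangle=0$. Hence each $\ell_k(\gamma\zeta_k-c_k(\tau))$ is constant. The configurations $(H(\tau),b+s(\tau)\mathbf 1)$ therefore all minimize $f_{g(b)}$. They have $\Delta>0$ for small $\tau\ne0$, a contradiction. ∎

**Lemma S.4.** *Let $K\ge5$. If no $K-2$ coordinates of $\nu$ are equal, then $H\mapsto H\nu$ maps $\mathcal H$ onto $\mathbf 1^\perp$.*

*Proof.* Otherwise some $\omega\notin\mathbb R\mathbf 1$ is orthogonal to the image. For distinct $i,j,k,l$, the matrix
$$(e_i-e_j)(e_k-e_l)^\top+(e_k-e_l)(e_i-e_j)^\top \tag{S.7}$$
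lies in $\mathcal H$. Put $\xi_i=(\nu_i,\omega_i)\in\mathbb R^2$, and equip the plane with the nondegenerate form $[(s,t),(s',t')]=st'+s't$. Testing with (S.7) gives
$$[\xi_i-\xi_j,\ \xi_k-\xi_l]=0 .$$

Suppose first that the points are collinear. Neither $\nu$ nor $\omega$ is constant, so the direction of the line is not self-orthogonal. Hence there are no two disjoint pairs of unequal points. This forces $K-1$ of the points to coincide, contradicting the hypothesis.

Otherwise we may assume that $\xi_1,\xi_2,\xi_3$ are not collinear. For $k,l\ge4$, the vector $\xi_k-\xi_l$ is orthogonal to two independent vectors, so $\xi_4=\dots=\xi_K$. Using the indices $4$ and $5$, we find that $\xi_1-\xi_4$, $\xi_2-\xi_4$ and $\xi_3-\xi_4$ are pairwise orthogonal. Two of them are independent, so the third is zero. Thus $K-2$ points coincide, again a contradiction. ∎

**Remark.** Tameness is needed in Theorem 7(b). Let $\chi:\mathbb R\to\mathbf 1^\perp$ be a continuous surjection (a space-filling curve), and let $C=\{\chi(s)+s\mathbf 1:s\in\mathbb R\}$. This set is closed, so it is the zero set of a $C^\infty$ function $\rho\ge0$ with bounded gradient. Use this $\rho$ in (S.6). The points $b-\gamma h_k$ in (S.5) have the same coordinate mean, so they coincide and $H=0$. This loss induces NC at every $\pi$, for every $K$.
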